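# Capture, Expulsion and Zeno Behavior in Nonholonomic Event-Triggered Source Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The event-triggered source seeker of Rodrigues, Oliveira and Krstić is known to converge from a ball of initial states that is smaller than its own dither. This paper studies how far that ball can be enlarged. Let $\omega$ be the probing frequency and $\kappa$ the relative triggering threshold. On quadratic fields, for small $\kappa$ and large $\omega$, the unchanged controller converges practically, with bounded overshoot, from a radius of order $\min\{\omega/\kappa,\omega^{3/2}\}$. For an isotropic field, a scalar gain and $\omega\gg\kappa^{-2}$, the order $\omega/\kappa$ is optimal. The hold creates a mean torque that expels some vehicles from distance of order $\omega/\kappa$ to distance of order $\kappa\omega^2$, whereas continuous updating captures the same vehicles. For a scalar gain and $\kappa<1$, we also construct Zeno solutions starting at distance of order $\omega^2$, although the absolute threshold is positive.

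## I. INTRODUCTION

Event-triggered control saves communication by holding an input until it becomes too inaccurate [4]. Accuracy is commonly measured relative to the size of the signal, and a small relative threshold is expected to retain the behavior of the continuous-time loop.

This idea was brought to extremum seeking [2] in [5]. Rodrigues, Oliveira and Krstić [1] applied it to the forward-velocity source seeker of [3]. By triggering on a filtered gradient estimate, they obtained practical exponential convergence and a dwell time independent of the probing frequency.

Their theorem is local: its radius is below $1/270$ of the dither amplitude (Remark 1). The later analysis [6] of an unfiltered loop is also confined to the scale of the dither. For continuously updated extremum seeking, there are semiglobal results [7], [8], explicit sufficient frequency bounds [9], and global results for other controllers [10]. We know of no result that determines the range of a filtered event-triggered seeker, or how much range is lost to triggering.

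We prove three results for the controller of [1], with probing frequency $\omega$ and relative threshold $\kappa$.

1. For small $\kappa$ and large $\omega$, practical convergence with bounded overshoot holds on a ball of radius $c\min\{\omega/\kappa,\omega^{3/2}\}$. Anisotropic fields and diagonal gains are allowed (Theorem 1).
2. For a scalar gain, small $\kappa$, curvatures differing by at most $c\kappa$, and $\omega\ge C\kappa^{-2}$, a half-circle of initial positions at distance $C\omega/\kappa$ is expelled to distance $c\kappa\omega^2$ (Theorem 2). This holds for every frequency ratio admitted in [1].
3. For a scalar gain and $\kappa<1$, there are Zeno solutions starting at distance $C\omega^2$ (Theorem 3).

For an isotropic field and a scalar gain, the first two bounds match in both $\omega$ and $\kappa$. Any fixed small relative threshold then reduces the bounded-overshoot range by a factor that diverges with $\omega$.

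Far from the source, the ripple in the filtered estimate is large. It produces a restoring force of the kind known from Kapitza's pendulum [11]. The hold delays this ripple, and we show that the delay produces a torque about the source, much like the curl forces of [12]. We use standard periodic correctors [13] and subtract a nonvanishing ripple from a filter state, a device also used in [14] for a different controller.

*Notation:* $\langle\cdot\rangle$ is the mean over the phase $\tau\in[0,2\pi]$ with the state frozen. For planar vectors, $P\times V=P_1V_2-P_2V_1$. Positive constants $c,C$ may change from line to line. They depend only on $\mu,a_1,\theta_0,H,K,\omega_l,\omega_h$, unless stated otherwise. We write $a\asymp b$ for $cb\le a\le Cb$.

## II. PROBLEM FORMULATION

### A. Vehicle and Source Signal

The field is $f(p)=f^*-Q(p-p^*)$, where $Q(p)=\frac12p^\top Hp$ and $H=\mathrm{diag}(f_x,f_y)>0$. Fix $a_1>0$ and an integer $\mu\ge4$. For $\omega\ge1$, set
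$$\tau=\omega t,\quad\theta=\tau+\theta_0,\quad\varphi=\mu\tau,\quad L=(\cos\theta,\sin\theta)^\top,\quad L^\perp=(-\sin\theta,\cos\theta)^\top .$$
The unicycle has heading $\theta$ and moves according to
$$\dot p=(a_1\mu\omega\cos\varphi+2L^\top u)L .$$
In the body frame, the dither and demodulation vectors of [1] are
$$S=\frac{a_1\mu}{\mu^2-1}(\mu\sin\varphi\,L+\cos\varphi\,L^\perp),\qquad M=m(\mu\sin\varphi\,L+\cos\varphi\,L^\perp),$$
with $m=4(\mu^2-1)/(a_1\mu(\mu^2+1))$. The error $\tilde p=p-p^*-S$ satisfies $\dot{\tilde p}=2LL^\top u$.

Put $g=Q(S)-\langle Q(S)\rangle$. As computed in [1],
$$\|S\|\le a_\mu:=\frac{\mu^2a_1}{\mu^2-1},\qquad\|M\|\ge m,\qquad\langle MS^\top\rangle=I_2,\qquad\langle Mg\rangle=0 .$$

### B. Filters and Event-Triggering Mechanism

The filters, with $\omega_h,\omega_l>0$, are
$$\dot\eta=\omega_h(f-\eta),\qquad\dot\xi=-\omega_l\xi+\omega_lM(f-\eta).\tag{1}$$
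Let $K=\mathrm{diag}(k_1,k_2)>0$. On $[t_j,t_{j+1})$, the correction is $u=K\xi(t_j)$ and the sampling error is $e=\xi(t_j)-\xi$. The events are $t_0=0$ and
$$t_{j+1}=\inf\{t>t_j:\|e(t)\|\ge\kappa\|\xi(t)\|+\delta\}.\tag{2}$$
In the notation of [1], $\omega=\omega_0$, $\kappa=\sigma/\alpha$ and $\delta=\varepsilon_0/\alpha$. We assume $0\le\kappa<1$ and $0<\delta\le1$. The continuous-time law $u=K\xi$ is included by the convention $e\equiv0$, $\kappa=\delta=0$.

The state is $z=(\tilde p,\xi,\tilde\eta)$, where $\tilde\eta=\eta-f^*+\langle Q(S)\rangle$. While $z$ is bounded, so is $\dot\xi$, and (2) bounds the inter-event times from below. Bounded solutions can therefore always be continued.

### C. Capture Radius

**Definition 1.** For $\Lambda>0$, the *capture radius* $\rho_\Lambda$ is the supremum of all $\rho$ such that every solution with $\|z(0)\|\le\rho$ exists on $[0,\infty)$ and satisfies
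$$\sup_{t\ge0}\|p-p^*\|\le\Lambda(1+\|z(0)\|),\qquad\limsup_{t\to\infty}\|p-p^*\|\le a_\mu+\Lambda(\delta+1/\omega).$$

The first inequality bounds the overshoot. Any estimate of the form [1, Theorem 2(c)] implies it, with $\Lambda$ independent of $\omega$.

**Remark 1 (The known radius).** The constants of [1] satisfy
$$\rho\le\frac1{16\alpha_2C_N},\qquad\alpha_2\ge18\gamma_2\ge\frac9{\omega_l\|H\|},\qquad C_N\ge\frac{\omega_l\mu m\|H\|}2 .$$
The radius certified there is thus $\rho\le1/(72\mu m)<a_\mu/270$.

## III. CONVERGENCE FROM LONG RANGE

### A. Closed-Loop System

Let $\varepsilon=1/\omega$. The zero-mean solution of $dn/d\tau=\omega_lM$ is
$$n=-A\cos\varphi\,L+B\sin\varphi\,L^\perp,\qquad A=\omega_lm\frac{\mu^2+1}{\mu^2-1},\qquad B=\omega_lm\frac{2\mu}{\mu^2-1}.$$
The function $b(\tau)=\omega_l\int_0^\tau Mg$ is periodic. Define
$$P=\varepsilon\tilde p,\quad X=\varepsilon\xi,\quad W=-\varepsilon^2\tilde\eta,\quad Y=Q(P)-W,\quad V=X+nY+\varepsilon^2b .$$
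Write $x=(P,V,Y)$, $y=(V,Y)$ and $r=\|y\|$.

With $\zeta=S^\top HP+\varepsilon g$, one has $\varepsilon^2(\eta-f)=Y+\varepsilon\zeta$. Hence
$$\dot W=\omega_h(Y+\varepsilon\zeta),\qquad\dot X=-\omega_lX-\omega_lM(Y/\varepsilon+\zeta).\tag{3}$$
The singular term cancels in $\dot V$. With $\Pi=2LL^\top K$ and $U=\Pi(\varepsilon e-\varepsilon^2b)$, we obtain
$$\begin{aligned}\dot P&=F_P+U,\\ \dot Y&=F_Y+P^\top HU+O(\varepsilon\|P\|+\varepsilon^2),\\ \dot V&=F_V+nP^\top HU+O(\varepsilon\|P\|+\varepsilon^2),\end{aligned}\tag{4}$$
where the components of $F(\tau,x)$ are
$$F_P=\Pi(V-nY),\quad F_Y=P^\top HF_P-\omega_hY,\quad F_V=nF_Y-\omega_l(V-nY+MS^\top HP).$$
The trigger gives
$$\|U\|\le C(\kappa r+\Delta),\qquad\Delta:=\varepsilon(\delta+\varepsilon)\in[\varepsilon^2,2\varepsilon].\tag{5}$$

### B. Average System

The frequencies of $n$ are $\mu\pm1$, while those of $\Pi$ are $0$ and $2$. Thus $\langle n_i\Pi\rangle=0$. Since $\langle\Pi\rangle=K$,
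$$\langle F_P\rangle=KV,\quad\langle F_Y\rangle=P^\top HKV-\omega_hY,\quad\langle F_V\rangle=-\omega_l(V+HP)-YGHP,\tag{6}$$
where $G=\langle n(\Pi n)^\top\rangle$. Because $2\mu>4$,
$$G=\big\langle A^2(L^\top KL)LL^\top+B^2(L^\top KL^\perp)L^\perp L^\top\big\rangle .$$
This matrix is diagonal, with entries
$$G_{ii}=\tfrac18\big[A^2(3k_i+k_j)+B^2(k_i-k_j)\big],\qquad\{i,j\}=\{1,2\}.$$
They are positive since $A>B$. The restoring force $-YGHP$ is absent from the average system of [1].

### C. Auxiliary Result

**Lemma 1 (Two Lyapunov functions).** *Let $R\ge1$, and let $\kappa R+\varepsilon R^2$ be below a sufficiently small constant. There are smooth functions $\mathcal V_0(\tau,x)$ and $\mathcal V_1(\tau,x)$ such that, along solutions in $\Omega_R=\{\|P\|\le R,\ r\le R^2\}$ and between events,*
$$cr^2-1\le\mathcal V_0\le Cr^2+1,\qquad\dot{\mathcal V}_0\le-cr^2+CR^2,$$
$$\mathcal V_1\asymp\|x\|^2,\qquad\dot{\mathcal V}_1\le-cR^{-2}\|x\|^2+CR^2\Delta^2 .$$

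*Proof. Step 1: average system.* Put $D^2=r^2+R^{-2}\|P\|^2$ and
$$E_0=\tfrac12V^\top KG^{-1}V+\tfrac12Y^2,\qquad E_1=E_0+\tfrac{\omega_l}2P^\top G^{-1}HP+\gamma R^{-2}P^\top V .$$
All the matrices are diagonal, so the cubic terms in the derivative of $E_0$ along (6) cancel:
$$\nabla E_0\cdot\langle F\rangle=-\omega_lV^\top KG^{-1}(V+HP)-\omega_hY^2\le-cr^2+CR^2 .$$
Similarly,
$$\nabla E_1\cdot\langle F\rangle=-\omega_lV^\top KG^{-1}V-\omega_hY^2+\frac\gamma{R^2}\big[V^\top KV-\omega_lP^\top(V+HP)-YP^\top GHP\big].$$
By Young's inequality, the bracket is at most $CR^2r^2-c\|P\|^2$. Fix $\gamma>0$ small, independently of $R$. Then $E_1\asymp\|x\|^2$ and $\nabla E_1\cdot\langle F\rangle\le-cD^2$.

*Step 2: periodic correctors.* For $i=0,1$, let
$$\Psi_i=-\int_0^\tau\nabla E_i\cdot(F-\langle F\rangle)\,d\tau',\qquad\mathcal V_i=E_i+\varepsilon\Psi_i .$$
Each $\Psi_i$ is a sum of monomials of the types $y^2$, $Py$, $Py^2$, $P^2$ and $R^{-2}P^2y$, with bounded periodic coefficients. On $\Omega_R$, therefore,
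$$|\Psi_i|\le C(Rr^2+\|P\|^2),\qquad\|\nabla_P\Psi_i\|\le CR^2D,\qquad\|\nabla_y\Psi_i\|\le CRD .$$
The first inequality gives the stated bounds on $\mathcal V_i$.

*Step 3: remainders.* By construction,
$$\dot{\mathcal V}_i=\nabla E_i\cdot\langle F\rangle+\nabla E_i\cdot(\dot x-F)+\varepsilon\nabla\Psi_i\cdot\dot x .$$
We have $\|\nabla_PE_i\|\le CRD$ and $\|\nabla_yE_i\|\le CD$. By (4) and (5), the second term is at most $CRD(\kappa D+\varepsilon D+\Delta)$. Also $\|\dot P\|\le C(D+\Delta)$ and $\|\dot y\|\le CR(D+\Delta)$, so the third term is at most $C\varepsilon R^2D(D+\Delta)$. Their sum is at most
$$C(\kappa R+\varepsilon R^2)D^2+CRD\Delta .$$
Apply Young's inequality, using $D^2\le r^2+1$ for $i=0$ and $D\ge\|x\|/R$ for $i=1$. ∎

### D. Convergence Guarantee

Let $z_0=\|z(0)\|$ and $R_0=\max\{1,z_0/\omega\}$.

**Theorem 1.** *There are $c_1,C_1>0$ such that, whenever*
$$\kappa R_0+R_0^2/\omega\le c_1,\tag{7}$$
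*the following hold.*

*(a) The solution exists for all $t\ge0$.*

*(b) For all $t\ge0$,*
$$\|p(t)-p^*\|\le C_1z_0e^{-c_1t/R_0^2}+a_\mu+C_1(\delta+1/\omega).$$

*(c) The inter-event times are at least $c_1\delta/(1+z_0)^2$.*

*In particular, (7) holds if $\kappa\le c$, $\omega\ge C$ and $z_0\le c\min\{\omega/\kappa,\omega^{3/2}\}$.*

*Proof. Step 1: initial transient.* Initially,
$$\|P\|\le\varepsilon z_0,\qquad r\le C(\varepsilon z_0+\varepsilon^2z_0^2),\qquad|W|\le R_0 .$$
Use Lemma 1 with $R=C_*R_0$, where $C_*$ is a large constant and $c_1$ is chosen afterwards. While $t\le R_0$ and the solution remains in $\Omega_R$, the function $\mathcal V_0$ gives
$$r(t)\le C(R_0^2e^{-ct}+R).$$
By (3), $|\dot W|\le C(r+1)$. Integration gives $Q(P)=Y+W\le CR_0R$. Both $\|P\|^2$ and $r$ are thus at most $CR^2/C_*$, with $C$ independent of $C_*$. Fixing $C_*$ large rules out a first exit. Consequently,
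$$\|P(t)\|\le CR_0\ \text{ on }[0,R_0],\qquad\|x(R_0)\|\le CR_0.\tag{8}$$

*Step 2: decay estimate.* Suppose $\|x(t')\|\le\varrho$, where $\varrho\ge1$ and $\kappa\varrho+\varepsilon\varrho^2$ is small. Take $R$ to be a large fixed multiple of $\varrho$. As long as $\|x\|\le R$, the function $\mathcal V_1$ gives $\|x\|\le C\varrho+CR^2\Delta<R$. There is again no exit, and
$$\|x(t)\|\le Ce^{-c(t-t')/\varrho^2}\|x(t')\|+C\varrho^2\Delta,\qquad t\ge t'.\tag{9}$$

*Step 3: convergence.* We claim that
$$\|P(t)\|\le C\varepsilon z_0e^{-ct/R_0^2}+C\Delta.\tag{10}$$
If $\varepsilon z_0\le1$, this follows from (9) with $t'=0$ and constant $\varrho$.

Otherwise $R_0=\varepsilon z_0$, and (8) gives (10) on $[0,R_0]$. For $t\ge R_0$ and small $c_1$, (8) and (9) give
$$\|x(t)\|\le CR_0e^{-ct/R_0^2}+\tfrac12 .$$
Let $t''\ge R_0$ be the first time at which $\|x\|\le1$. Before $t''$ the term $\frac12$ can be absorbed, which gives (10) there and also $1\le CR_0e^{-ct''/R_0^2}$. After $t''$, apply (9) with $\varrho=1$. This proves (10), and hence (a) and (b).

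*Step 4: dwell time.* By (10), $\|\tilde p\|\le C(1+z_0)$. The stable filters (1) then bound $|f-\eta|$, $\|\xi\|$ and $\|\dot\xi\|$ by $C(1+z_0)^2$. Since $\xi$ moves by at least $\delta$ between events, (c) follows. ∎

## IV. LIMITS OF EVENT-TRIGGERED SOURCE SEEKING

Throughout this section, $K=kI_2$ and $h=f_x$. In Sections IV-A to IV-C, the constants are uniform in $f_y\in[h/2,2h]$.

### A. Average Torque

The hold will be shown to change the angular momentum $J=P\times V$ at the leading-order mean rate $\kappa k\Gamma$, where
$$\Gamma(x)=\big\langle s\,\|V-nY\|\,Z\big\rangle,\qquad Z=L\times V+h(P^\top L)(P\times n),$$
$$s=\frac{L^\top M}{\|M\|}=\frac{\mu\sin\varphi}{(\mu^2\sin^2\varphi+\cos^2\varphi)^{1/2}} .$$

**Lemma 2 (Sign of the torque).** *For every integer $\mu\ge4$, if $Y=\frac h2\|P\|^2$, then $\Gamma(x)\ge cY^2$.*

*Proof.* Assume $Y>0$, since $\Gamma=0$ when $Y=0$. Let $N(\varphi)=\|n\|$, and let $\beta$ be the angle from $L$ to $n$. Thus $N\sin\beta=B\sin\varphi$ and $N\cos\beta=-A\cos\varphi$.

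Put $a=\|V\|$ and $w=YN$. Let $\psi$ be the angle from $V$ to $n$, and let $\psi_0$ be twice the angle from $P$ to $V$. If $V=0$, assign it any direction. Then
$$\|V-nY\|=\chi(\psi):=|a-we^{i\psi}|,\qquad Z=a\sin(\beta-\psi)+w\sin\beta+w\sin(2\psi-\beta+\psi_0).$$

*Step 1: Fourier bounds.* The Fourier coefficients $\chi_j=\chi_{-j}$ are real, and $\chi_0\ge\max\{a,w\}$ by Jensen's inequality. We claim that, for $j\ne0$,
$$|\chi_j|\le\frac{\chi_0}{4j^2-1},\qquad a|\chi_j|\le\frac32\,\frac{w\chi_0}{4j^2-1}.\tag{11}$$
For $a\ne w$, differentiation gives $4\chi''+\chi=(a^2-w^2)^2/\chi^3\ge0$. The Fourier coefficients of a nonnegative function are bounded by its mean. This proves the first inequality, which extends to $a=w$ by continuity. It implies the second when $a\le\frac32w$.

For $w/a<\frac23$, write $\sqrt{1-t}=1-\sum_{j\ge1}\lambda_jt^j$. Here $\lambda_1=\frac12$, $\lambda_{j+1}/\lambda_j=(2j-1)/(2j+2)$ and $\sum\lambda_j=1$. Multiplying the series for $(1-(w/a)e^{\pm i\psi})^{1/2}$ gives, for $j\ge1$,
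$$\chi_j=-a(w/a)^j\Big(\lambda_j-\sum_{l\ge1}\lambda_l\lambda_{l+j}(w/a)^{2l}\Big).$$
The last factor lies in $[0,\lambda_j]$, so $a|\chi_j|\le w\chi_0\lambda_j(2/3)^{j-1}$. By induction, $\lambda_j(2/3)^{j-1}\le\frac32(4j^2-1)^{-1}$. This proves (11).

*Step 2: resonant harmonics.* Regard $s\chi Z$ as a function of independent angles $(\theta,\varphi)$. It is invariant under adding $\pi$ to both. Shifting $\tau$ by $j\pi/\mu$ therefore shows that $\Gamma$ is unchanged when $\theta$ alone is shifted by $j\pi(\mu+1)/\mu$. These shifts form a rotation group of order
$$\nu=\mu\quad(\mu\text{ odd}),\qquad\nu=2\mu\quad(\mu\text{ even}).$$
Averaging over this group retains only the harmonics of $\chi Z$ in $\psi$ that are divisible by $\nu$. The zeroth harmonic is
$$(w\chi_0+a\chi_1-w\chi_2\cos\psi_0)\sin\beta+w\chi_2\sin\psi_0\cos\beta .$$
Its last term is even in $\varphi$, while $s$ is odd, so that term contributes nothing. Also $s\sin\beta\ge0$. By (11), the coefficient of $\sin\beta$ is at least $(1-\frac12-\frac1{15})w\chi_0=\frac{13}{30}w\chi_0$.

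Again by (11), the other retained harmonics have total modulus at most
$$w\chi_0\big(\Sigma_0|\sin\beta|+\tfrac32\Sigma_1+\Sigma_2\big),\qquad\Sigma_l=\sum_{j\ne0}\frac1{4(j\nu+l)^2-1}.$$
Pairing $j$ with $-j$ and expanding in $1/\nu$ gives a series with nonnegative coefficients that starts at $\nu^{-2}$. Hence $\nu^2\Sigma_l$ is nonincreasing for $\nu\ge5$. The partial-fraction expansion of the cotangent gives
$$\Sigma_l=\frac\pi{4\nu}\Big[\cot\frac{(2l-1)\pi}{2\nu}-\cot\frac{(2l+1)\pi}{2\nu}\Big]-\frac1{4l^2-1}.$$
At $\nu=5$, this yields $\Sigma_0<0.0332$, $\Sigma_1<0.0360$ and $\Sigma_2<0.0475$. For all $\nu\ge5$, therefore, $\Sigma_0<1/30$ and $\frac32\Sigma_1+\Sigma_2<2.55/\nu^2$. It follows that
$$\Gamma\ge\frac{2Y}\pi\int_0^{\pi/2}\frac{s\chi_0}N\,q\,d\varphi,\qquad q=N\Big(0.4B\sin\varphi-\frac{2.55}{\nu^2}N\Big).$$

*Step 3: positivity.* On $[0,\pi/2]$, $N$ decreases from $A$ to $B$ and $s$ increases. Thus $q$ changes sign once, from negative to positive, at some $\varphi_*>0$ that depends only on $\mu$.

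The quantity $\chi_0/N$ is the mean over $\psi$ of $|a/N-Ye^{i\psi}|$. It is even and convex in $a/N$, so it is nondecreasing in $\varphi$. It is also at least $Y$. Replacing the weight $s\chi_0/N$ by its value at $\varphi_*$ can only decrease the integral. It therefore suffices to prove $\int_0^{\pi/2}q>0$.

We have
$$\int_0^{\pi/2}N^2\,d\varphi=\frac\pi4(A^2+B^2),\qquad\int_0^{\pi/2}N\sin\varphi\,d\varphi=\int_0^1\sqrt{B^2+(A^2-B^2)t^2}\,dt\ge\frac A2 .$$
If $\mu\ne5$, then $\nu\ge7$ and $A/B+B/A\le\nu/2+5/8$. Hence $\nu^2>10.02(A/B+B/A)$, which is sufficient.

If $\mu=5$, rescale to $(A,B)=(13,5)$. The second integral is then $\frac{13}2+\frac{25}{24}\ln5>8.17$, so $\int q>16.34-15.55>0$. ∎

### B. Growth Over One Oscillation

Define the amplitude $\ell(x)=(\|V\|^2/A^2+Y^2/2)^{1/4}$.

**Lemma 3 (Gain of angular momentum).** *There is $\vartheta>0$ with the following property. Let $0<\kappa\le\vartheta$ and $|f_y-h|\le\vartheta\kappa$. Suppose that at a time $t'$, with $\ell=\ell(x(t'))$,*
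$$\frac1{\vartheta\kappa}\le\ell\le\vartheta\kappa\omega,\qquad|W(t')|\le\vartheta\ell^2.\tag{12}$$
*Then the solution exists up to $t''=t'+1/\ell$, and*
$$J(t'')-J(t')\ge c\kappa\ell^3,\tag{13}$$
$$|\ell(x(t''))^3-\ell^3|\le C\kappa\ell^3,\qquad|W(t'')-W(t')|\le C\ell,\qquad\max_{[t',t'']}\|P\|\ge c\ell.\tag{14}$$

*Proof. Step 1: rescaling.* Set
$$t=t'+\hat t/\ell,\qquad P=\ell\hat P,\qquad(V,Y,X,\varepsilon e)=\ell^2(\hat V,\hat Y,\hat X,\hat e).$$
Then $d\tau/d\hat t=1/(\varepsilon\ell)$. Each of $\varepsilon\ell$, $1/\ell$ and $\varepsilon\delta/\ell^2$ is at most $\vartheta\kappa$. On bounded sets of $\hat x$, we thus have $\hat e=O(\kappa)$, and (4) becomes
$$\frac{d\hat x}{d\hat t}=\hat v\,\big(L,\ h(\hat P^\top L)n,\ h\hat P^\top L\big)+O(\vartheta\kappa),\qquad\hat v=2kL^\top(\hat V-n\hat Y+\hat e).\tag{15}$$
Without $\hat e$ and the remainder, its average is
$$P'=kV,\qquad V'=-\tfrac12khA^2YP,\qquad Y'=khP^\top V.\tag{16}$$
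This system conserves $\ell(x)$, $Y-\frac h2\|P\|^2$ and $P\times V$. Its solution from $\hat x(0)$ therefore stays in a fixed ball.

In a slightly larger ball, $\hat x$ is uniformly Lipschitz. For any fixed smooth periodic $j(\tau,x)$ with zero mean, integration by parts gives
$$\int_0^{\hat t}j(\tau,\hat x)=O(\varepsilon\ell)=O(\vartheta\kappa),\qquad\hat t\le1.\tag{17}$$
By Gronwall's inequality, $\hat x$ stays within $O(\kappa)$ of the solution of (16) on $[0,1]$. For small $\vartheta$ it cannot leave the larger ball. Together with (3), this proves existence and the first two bounds in (14).

As $\vartheta\to0$, $\hat x(0)$ approaches the compact invariant set
$$\mathcal S=\{\ell(x)=1,\ Y=\tfrac h2\|P\|^2\}.$$
On $\mathcal S$, $\|V\|=A$ whenever $P=0$, so the zeros of $Y$ along (16) are isolated. By compactness, every solution $\bar x$ of (16) in $\mathcal S$ satisfies
$$\int_0^1\bar Y^2\,d\hat t\ge c.\tag{18}$$
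This gives the last bound in (14).

*Step 2: reduction to the hold error.* Consider any sequence of data with $\vartheta\to0$. Along a subsequence, $\hat x$ converges uniformly to a solution $\bar x$ in $\mathcal S$. With $\hat J=\hat P\times\hat V$, we will prove
$$\frac{\hat J(1)-\hat J(0)}\kappa\longrightarrow k\int_0^1\Gamma(\bar x)\,d\hat t.\tag{19}$$
By Lemma 2 and (18), this limit has a uniform positive lower bound. Inequality (13), for all sufficiently small $\vartheta$, then follows by contradiction.

By (15), $d\hat J/d\hat t=\hat vZ(\tau,\hat x)+O(\vartheta\kappa)$. The part of $\hat vZ$ without $\hat e$ has zero mean, because (16) conserves $P\times V$. By (17), the left side of (19) equals
$$2k\int_0^1\frac{L^\top\hat e}\kappa\,Z(\tau,\hat x)\,d\hat t+O(\vartheta).\tag{20}$$
The integrand is bounded, and $\bar Y$ has finitely many zeros. It is therefore enough to find the limit on a compact interval $\mathcal I$ where $\bar Y>0$.

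*Step 3: the sawtooth.* On $\mathcal I$, between events, (3) gives
$$d\hat e/d\tau=\omega_lM\hat Y+o(1).$$
This vector is bounded away from zero, and it changes by $o(1)$ over phase intervals of length $O(\kappa)$. Since $\|\hat e\|\le C\kappa$, every event-free subinterval of $\mathcal I$ has phase length $O(\kappa)$.

On a complete inter-event interval starting at phase $\tau_j$, it follows that
$$\hat e=(\tau-\tau_j)\big(\omega_lM\hat Y|_{\tau_j}+o(1)\big).$$
At its right end, (2) holds with equality, so $\|\hat e\|$ reaches $\kappa(\|\hat X\|+o(1))$. The mean of $\hat e/\kappa$ over the interval is thus
$$\tfrac12\|\bar V-n\bar Y\|\,M/\|M\|+o(1),$$
uniformly over these intervals. The other factors in (20) vary by $o(1)$ on each interval, and the two incomplete end intervals contribute $o(1)$. The contribution of $\mathcal I$ to (20) is therefore
$$k\int_{\mathcal I}s\,\|\bar V-n\bar Y\|\,Z(\tau,\bar x)\,d\hat t+o(1).$$
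This integrand is continuous in $(\tau,\hat t)$ and periodic in $\tau$. Since $d\tau/d\hat t\to\infty$, the expression tends to $k\int_{\mathcal I}\Gamma(\bar x)$. This proves (19). ∎

### C. Expulsion

**Theorem 2.** *Let $K=kI_2$. There are $c_2,C_2>0$ with the following property. Suppose that $0<\kappa\le c_2$, $|f_y-f_x|\le c_2\kappa$, and*
$$\xi(0)=0,\qquad|\tilde\eta(0)|\le\omega^2,\qquad\tilde p(0)^\top L^\perp(0)\ge0,\qquad\frac{C_2\omega}\kappa\le\|\tilde p(0)\|\le c_2\kappa\omega^2 .$$
*Then $\|p(t)-p^*\|\ge2c_2\kappa\omega^2$ at some time $t\le1$.*

*Proof. Step 1: initialization.* Since $|W(0)|\le1$, for large $C_2$ we have $Y(0)\asymp\|P(0)\|^2$. Also $V(0)=-AY(0)L(0)$. Hence
$$\ell(x(0))\asymp\|P(0)\|,\qquad J(0)=AY(0)P(0)^\top L^\perp(0)\ge0 .$$
For large $C_2$ and small $c_2$, (12) holds at time zero.

Define $T_0=0$ and $T_{i+1}=T_i+1/\ell_i$, where a subscript $i$ denotes evaluation at $T_i$. Let $i_*\le\infty$ be the first index at which (12) fails.

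*Step 2: geometric growth.* For finite $i\le i_*$, (12) and (14) give $|W_i|\le C\ell_i^2$. Since $Q(P)=Y+W$, we get $\|P_i\|\le C\ell_i$ and $J_i\le C\ell_i^3$.

Put $\mathcal A_i=\kappa\sum_{j<i}\ell_j^3$. Summing (13) and (14) gives
$$c\mathcal A_i\le J_i\le C\ell_i^3,\qquad|\ell_i^3-\ell_0^3|\le C\mathcal A_i .$$
Thus $\mathcal B_i:=\ell_0^3+\mathcal A_i\asymp\ell_i^3$. Moreover, $\mathcal B_{i+1}=\mathcal B_i+\kappa\ell_i^3\ge(1+c\kappa)\mathcal B_i$. It follows that
$$\ell_i\ge c(1+c\kappa)^{(i-j)/3}\ell_j,\qquad j\le i\le i_*.\tag{21}$$
The upper bound in (12) now forces $i_*<\infty$.

*Step 3: exit.* By (14), (21) and geometric summation,
$$T_{i_*}\le\frac C{\kappa\ell_0},\qquad\ell_{i_*}\ge c\ell_0,\qquad|W_{i_*}|\le1+\frac{C\ell_{i_*}}\kappa\le\frac{C\ell_{i_*}^2}{\kappa\ell_0}.$$
Recall that $\kappa\ell_0\ge cC_2$. For large $C_2$, we have $T_{i_*}\le1$, and the only inequality in (12) that can fail is $\ell\le\vartheta\kappa\omega$.

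By (14), $\|P\|\ge c\vartheta\kappa\omega$ somewhere in the last window. At that time, $\|p-p^*\|\ge c\vartheta\kappa\omega^2-a_\mu$. Decreasing $c_2$ and increasing $C_2$ completes the proof. ∎

**Remark 2 (Initialization).** For large $\omega$, Theorem 2 includes the initialization $\xi(0)=0$, $\eta(0)=0$ used in the simulations of [1]. Up to the dither offset, its sign condition says that the source starts on the vehicle's right.

### D. Zeno Behavior

**Theorem 3.** *Let $K=kI_2$, let $f_x,f_y>0$ be arbitrary, and let $0\le\kappa<1$. There is $C_3>0$, which may depend on $\kappa$, with the following property. If*
$$\xi(0)=0,\qquad|\tilde\eta(0)|\le\omega^2,\qquad\tilde p(0)=-dL(0),\qquad d\ge C_3\omega^2,$$
*then the position becomes unbounded before time $1/\omega$. Under the trigger (2), the events accumulate at the escape time.*

*Proof.* Work on $0\le\tau\le\tau_*$, where $\tau_*\le\pi/(4\mu)$ is a small constant. For $0\le\tau'\le\tau$,
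$$L(\tau)^\top M(\tau')=m\big[\mu\sin(\mu\tau')\cos(\tau-\tau')+\cos(\mu\tau')\sin(\tau-\tau')\big]\ge c\tau .$$
As long as $\eta-f$ has been positive, variation of constants in (1) gives
$$-L(\omega t)^\top\xi(t')\ge c\,\omega t\int_0^{t'}(\eta-f)\ge c\,\omega t\,\|\xi(t')\|,\qquad t'\le t.\tag{22}$$
Hence $\tilde p$ moves in the direction $-L$, which is within $\pi/16$ of $-L(0)$. The coordinate $\varrho=-L(0)^\top\tilde p$ is then nondecreasing and comparable to $\|\tilde p\|$.

The washout equation gives $\tilde\eta\ge-\omega^2-Ct\varrho^2$. Fixing $\tau_*$ small and taking $C_3$ large, we obtain
$$\eta-f=Q(\tilde p+S)-\langle Q(S)\rangle+\tilde\eta\ge c\varrho^2 .$$
Positivity of $\eta-f$ therefore persists.

For $\tau\ge\tau_*/2$, (22) with $t'=t$ gives $\|\xi(t)\|\ge c\int_0^t\varrho^2\ge cd^2/\omega$. The held value satisfies
$$\|\xi(t_j)\|\ge(1-\kappa)\|\xi(t)\|-1\ge c\|\xi(t)\| .$$
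Using (22) with $t'=t_j$, or with $t'=t$ for continuous updating, we find $\dot\varrho\ge c\int_0^t\varrho^2$.

From time $\tau_*/(2\omega)$ on, $\varrho$ thus dominates the solution of $\ddot\varrho=c\varrho^2$ that starts at rest from $d$. That solution escapes after time $Cd^{-1/2}$, which is less than $\tau_*/(2\omega)$ for large $C_3$. With finitely many events the speed would be bounded, so the events must accumulate. ∎

### E. Sharpness of the Capture Radius

**Corollary 1.** *Let $K=kI_2$ and $f_x=f_y$. There are $c,C>0$ such that the following hold for every $\Lambda\ge C$.*

*(a) If $0<\kappa\le c$, $0<\delta\le1$ and $\omega\ge C\Lambda/\kappa^2$, then*
$$c\,\frac\omega\kappa\le\rho_\Lambda\le C\,\frac\omega\kappa .$$

*(b) For continuous updating, or for a purely absolute threshold, and $\omega\ge C$,*
$$c\,\omega^{3/2}\le\rho_\Lambda\le C\omega^2 .$$

*Proof.* The lower bounds follow from Theorem 1, since $\omega/\kappa\le\omega^{3/2}$ in case (a). For the upper bound in (a), apply Theorem 2 with $\tilde\eta(0)=0$ and $\|\tilde p(0)\|=C_2\omega/\kappa$. The excursion $2c_2\kappa\omega^2$ exceeds $\Lambda(1+C_2\omega/\kappa)$ once $\omega\ge C\Lambda/\kappa^2$. The upper bound in (b) is Theorem 3. ∎

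## V. CONCLUSION

The controller of [1] works from much farther away than its local analysis certifies, but its relative threshold limits that range. For isotropic fields, scalar gains, small $\kappa$ and $\omega\gg\kappa^{-2}$, the radius of convergence with bounded overshoot has exact order $\omega/\kappa$. Removing the relative threshold raises it to at least order $\omega^{3/2}$. For scalar gains, a positive absolute threshold does not exclude Zeno behavior globally.

Theorem 2 concerns overshoot and does not say that an expelled vehicle never returns. Divergence is proved only from distances of order $\omega^2$. The exact range for strongly anisotropic fields and the exact exponent for continuous updating remain open.
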